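# Oblique Trees for Integer Flats: The Cost of Removing k-way Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of $k$ independent threshold gates is a true $k$-way interaction on an open polyhedron exactly when the polyhedron meets the codimension-$k$ flat on which all the gates switch. We study how many leaves an oblique tree needs in order to avoid $n$ such flats in $\mathbb R^d$, for fixed $d$. If the equations have integer coefficients of absolute value at most $n^d$, then $n^{O((d/k)\log^4(2d))}$ leaves suffice, whereas the classical projection bound has exponent $d-k+1$. For $k\le d/4$, the worst-case exponent is at least $\frac d{8k}\log_2(2k)$. Hyperplane splits therefore come within polylogarithmic factors of the exponent $d/k$ of polynomial partitioning, but not within a constant factor. The upper bound is not proved for arbitrary real coefficients.

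**Contents**

- A. Setting, results and earlier work
- B. A long sequence of zooms can be replaced by a short one
- C. Zooms of equal length give a frame that is nearly diagonal in a short integer basis
- D. Proof of Theorem 1
- E. Proof of Theorem 2
- F. Proof of Theorem 3
- G. Scope of the bounds

## A Setting, results and earlier work

Each node $v$ of an oblique tree carries an open polyhedron $\Delta_v$, with $\mathbb R^d$ at the root. An internal node has a nonconstant affine function $\ell$, and its children carry $\Delta_v\cap\{\ell>0\}$ and $\Delta_v\cap\{\ell<0\}$. The tree *avoids* a set if no leaf polyhedron meets it.

The Polyhedron Attention Module [1] uses soft versions of these trees to let the order of interaction depend on the region. We ask how many regions it takes to lower that order.

Let $\ell_1,\dots,\ell_k$ be affine functions with independent linear parts. Put $g_j=\mathbb 1(\ell_j>0)$ and $A=\{\ell_1=\dots=\ell_k=0\}$, and let $\Delta$ be open and convex.

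- If $\Delta$ meets $A$, all $2^k$ gate patterns occur. Then $g_1\cdots g_k$ is not a linear combination of shorter products of these gates.
- If $\Delta$ misses $A$, separation gives $\sum c_j\ell_j>0$ on $\Delta$ for some $c$. The pattern $g_j=\mathbb 1(c_j<0)$ is then absent. Expanding its indicator writes $g_1\cdots g_k$ in terms of shorter products.

So removing $n$ prescribed $k$-way interactions means avoiding $n$ flats.

A *$Q$-flat of codimension $k$* is such a set $A$ where all coefficients of the $\ell_j$, including constant terms, are integers of absolute value at most $Q$. Throughout, $1\le k\le d$ and $0<\varepsilon\le\frac12$. Constants $C$ depend only on $d$ and $\varepsilon$. Constants in $O(\cdot)$ are absolute.

**Theorem 1.** *For any $n$ $Q$-flats of codimension $k$, $\mathbb R^d$ is a union of at most $Cn^{\gamma_0}Q^\varepsilon$ closed convex polyhedra whose interiors meet none of the flats, where*
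$$\gamma_0=O\Big(\frac dk\,\log(2d)\,\log^3\frac{2d}{\varepsilon}\Big).\tag{1}$$
*The number of facets of each polyhedron is bounded in terms of $d$.*

**Theorem 2.** *For any $n$ $Q$-flats of codimension $k$ and any $r\ge1$, there is an oblique tree with at most $Cr^\gamma Q^\varepsilon$ leaves, each meeting at most $n/r$ flats. The exponent $\gamma$ also satisfies Eq. 1. In particular, if $Q\le n^d$, a tree with $C_d\,n^{O((d/k)\log^4(2d))}$ leaves avoids all the flats.*

**Theorem 3.** *Let $s$ be an integer with $k\le2^{s-1}$ and $2^s-1\le d$, and put $t=s\lfloor d/(2^s-1)\rfloor$. For each integer $q\ge2$ there are $n=tq$ $q$-flats of codimension $k$ such that every oblique tree avoiding them has at least $n^t/(C_d\log^{C_d}n)$ leaves. For $k\le d/4$ one can take $t\ge\frac d{8k}\log_2(2k)$.*

For example, take $d=2^s-1$, $k=(d+1)/2$ and $Q=n^d$. The optimal exponent lies between $\log_2(d+1)$ and $O(\log^4(2d))$. The projection bound is $(d+1)/2$.

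For hyperplanes, cuttings have exponent $d$ [2, 3]. Projecting codimension-$k$ flats into $\mathbb R^{d-k+1}$ gives exponent $d-k+1$. We know of no better published exponent for arbitrarily oriented flats, even with polynomially bounded coefficients. The exponent $d/k$ is known for axis-parallel flats [4, 5]. Guth [6] obtains it for arbitrary flats using the generally nonconvex cells cut out by a polynomial. The quadratic obstruction for lines in $\mathbb R^3$ comes from Chazelle's hyperbolic paraboloid [7, 8], which Theorem 3 extends. See [9] for a survey of these trees under the name *binary space partitions*.

## B A long sequence of zooms can be replaced by a short one

Put $D=d+1$ and homogenize, so that each flat is a linear subspace $A\subset\mathbb R^D$ of codimension $k$. For each point, we will find a norm in which that point is far from every flat, and which is described by only a few flats. Changing the norm to gain a margin follows the idea of Forster [10].

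A *frame* is a positive definite quadratic form $M$, identified with its matrix. Write $\|v\|_M=M(v)^{1/2}$ and
$$S_A(M)(v)=\min_{a\in A}M(v-a).$$
This is the shorted operator [11], the largest positive semidefinite form below $M$ that vanishes on $A$. The *zoom* at $A$ of length $\tau\ge0$ is
$$Z_{A,\tau}(M)=M+(e^\tau-1)S_A(M).$$
In coordinates where $M=I$, the form $S_A(M)$ is the orthogonal projector onto $A^\perp$. Hence
$$M\preceq Z_{A,\tau}(M)\preceq e^\tau M,\qquad \det Z_{A,\tau}(M)=e^{k\tau}\det M,\qquad Z_{A,\tau}Z_{A,\tau'}=Z_{A,\tau+\tau'}.$$
Call $M$ and $M'$ *$c$-close* if $c^{-1}M\preceq M'\preceq cM$. Zooms are monotone and homogeneous in $M$, so they preserve $c$-closeness.

A *program* is a finite sequence of zooms at the given flats. Fix $x\ne0$. If a program $\pi$ has total length $T$ and takes $M$ to $M'$, define
$$\operatorname{val}_\kappa(\pi)=\kappa kT-D\log\frac{M'(x)}{M(x)},\qquad 0\le\kappa\le1.$$
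Let $V_\kappa(M)\ge0$ be the supremum over all programs starting at $M$. Concatenating programs gives
$$V_\kappa(M)\ge\operatorname{val}_\kappa(\pi)+V_\kappa(M').\tag{2}$$

Fix an integer $L\ge2$ and set
$$\theta=\frac1{32L},\qquad m=\Big\lceil\frac{D\log D}{k\theta^2}\Big\rceil.$$
The next lemma is the main tool. Its trace potential is modeled on those used in spectral sparsification [12, 13].

**Lemma 1.** *Let $\pi$ have total length $T$, and let $\tau_0\ge1$. There is a program $\pi'$ from the same frame with at most $m$ zooms, all of one length that is a positive multiple of $\tau_0$. Its total length is at most $T$, and for every $\kappa\in[0,1]$,*
$$\operatorname{val}_\kappa(\pi')\ge\operatorname{val}_\kappa(\pi)-2\theta kT-km\tau_0.$$

*Proof:* Let $\tau$ be the largest multiple of $\tau_0$ not exceeding $(1-\theta)T/m$. Then $T-m\tau\le\theta T+m\tau_0$. If $\tau=0$, the empty program works. Otherwise put $\alpha=\theta m/T\in(0,1)$.

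Given frames $M,N$ and a flat $A$, choose coordinates with $M=I$. Let $X$ be the matrix of $N$, and $P$ the projector onto $A^\perp$. The quantities
$$\Psi(M,N)=\operatorname{tr}X^\alpha,\qquad a(M,N,A)=\operatorname{tr}(PX^\alpha)$$
do not depend on this choice. Since $X\mapsto X^\alpha$ is operator monotone, $a$ is nondecreasing in $N$.

When $M$ is zoomed at $A$, the derivative of $X$ is $-(PX+XP)/2$. Thus
$$\frac d{d\omega}\Psi(Z_{A,\omega}M,N)\Big|_{\omega=0}=-\alpha\,a(M,N,A).\tag{3}$$

Now zoom $N$ instead. Put $S=S_A(X)$ and $X_\omega=X+(e^\omega-1)S\succeq e^\omega S$. The power $\alpha-1$ is operator decreasing, so
$$\frac d{d\omega}\operatorname{tr}X_\omega^\alpha=\alpha\operatorname{tr}(X_\omega^{\alpha-1}e^\omega S)\le\alpha e^{\alpha\omega}\operatorname{tr}S^\alpha.$$
(To handle the kernel of $S$, add a small multiple of $I$ to both matrices and pass to the limit.) Also $\operatorname{tr}S^\alpha=\operatorname{tr}(PS^\alpha)\le\operatorname{tr}(PX^\alpha)$. Integration gives
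$$\Psi(M,Z_{A,\tau}N)-\Psi(M,N)\le(e^{\alpha\tau}-1)\,a(M,N,A).\tag{4}$$

Run $\pi$ in continuous time, with frame $M_t$ and current flat $A_t$. Start $N$ at $M_0$, and divide $[0,T]$ into $m$ equal windows. In each window, let $\bar a$ be the average of $a(M_t,N,A_t)$, where $N$ is the frame held at the start of the window. Choose a time $t^*$ at which this function is at most $\bar a$. At that time replace $N$ by $Z_{A_{t^*},\tau}N$.

The replacement only increases later values of $a$. By Eqs. 3 and 4, the change in $\Psi$ over the window is at most
$$(e^{\alpha\tau}-1-\alpha T/m)\,\bar a\le(e^{\theta(1-\theta)}-1-\theta)\,\bar a\le0.$$
Initially $\Psi=D$, so at the end $N\preceq D^{1/\alpha}M_T$. Let $\pi'$ consist of the $m$ zooms applied to $N$. Its loss in value is at most
$$k(T-m\tau)+\frac{DT\log D}{\theta m}\le2\theta kT+km\tau_0.\qquad\square$$

**Lemma 2.** *Suppose $V_\kappa(M)\le v<\infty$, $\kappa\ge\frac18$ and $\tau_0\ge1$. Some program of at most $Lm$ zooms, whose lengths are multiples of $\tau_0$, takes $M$ to a frame $M'$ with*
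$$V_{\kappa-1/8}(M')\le2^{-L}v+4km\tau_0.$$
*Its total length is at most $8L^2(v+4km\tau_0)$.*

*Proof:* Put $\kappa_i=\kappa-i/(8L)$. We construct $M_0=M,M_1,\dots,M_L$ and write $v_i=V_{\kappa_i}(M_i)$.

From $M_i$, choose a program whose $\kappa_{i+1}$-value is nonnegative and within $1$ of the supremum. Its $\kappa_i$-value is at most $v_i$, so its length satisfies $kT\le8Lv_i$. Shorten it by Lemma 1 and let $M_{i+1}$ be the resulting frame. By Eq. 2,
$$v_{i+1}\le1+2\theta kT+km\tau_0\le v_i/2+2km\tau_0.$$
Hence $v_i\le2^{-i}v+4km\tau_0$. Summing the bounds $T\le8Lv_i$ gives the length estimate. □

## C Zooms of equal length give a frame that is nearly diagonal in a short integer basis

Put $B=\lceil\log(2Q)\rceil$. The *size* of a reduced fraction $p/q$ is $\log(2+|p|+|q|)$. The size of a matrix or linear form is the largest size of an entry.

In dimension $O(D)$, inversion, row reduction, Gram–Schmidt orthogonalization and clearing denominators multiply size by at most $D^{O(1)}$. So does passing between the inequalities and the generators of a polyhedral cone [14, Chapter 3 and Theorem 10.2].

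For a rational subspace $U$, let $h(U)\ge0$ be the logarithm of the covolume of $U\cap\mathbb Z^D$ in $U$, with $h(0)=0$. We use the inequality [15, Chapter I, Lemma 8A]
$$h(U+U')+h(U\cap U')\le h(U)+h(U').\tag{5}$$

**Lemma 3.** *Apply $u$ zooms of a common length $\tau\ge1$ to $I$. The resulting frame is $e^\beta$-close to $\sum_{j=1}^Dw_j\phi_j^2$, where $w_j>0$ and the $\phi_j$ are independent integer linear forms of size at most $\beta$. Here $\beta=D^{O(1)}(u+1)^2B$, independently of $\tau$.*

*Proof:* Put $\lambda=e^\tau>2$, $h_0=D\log(DQ)$ and $a=(2e^{4(u+1)h_0})^D$. Hadamard's inequality gives $h(A^\perp)\le h_0$ for each flat.

The orthogonal projector $P_U$ has entries with common denominator $e^{2h(U)}$. Suppose $h(U),h(U')\le(u+1)h_0$. The eigenvalues of $P_U+P_{U'}$ are at most $2$. The product of the nonzero ones is, up to sign, a coefficient of the characteristic polynomial. Hence each nonzero eigenvalue is at least $1/a$. The same holds for the orthogonal complements, and so
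$$a^{-1}P_{U+U'}\preceq P_U+P_{U'}\preceq2P_{U+U'},\tag{6}$$
$$\operatorname{dist}(\ell,U\cap U')^2\le a\operatorname{dist}(\ell,U')^2\qquad(\ell\in U).\tag{7}$$

**Statement:** After $i\le u$ zooms there is a chain of rational subspaces $\mathbb R^D=W_0\supseteq W_1\supseteq\cdots$, eventually zero, with $\sum_jh(W_j)\le ih_0$. The frame is $(8a)^i$-close to $F(W)=\sum_{j\ge0}\lambda^jP_{W_j}$.

**Base Case:** Take $W_1=0$.

**Inductive Step:** Let the next flat be $A$, and put $E=A^\perp$. Define $W'_0=\mathbb R^D$ and $W'_j=W_j+(E\cap W_{j-1})$. By Eq. 5,
$$h(W'_j)\le h(W_j)+h(E\cap W_{j-1})-h(E\cap W_j).$$
The sum telescopes, so the total height increases by at most $h(E)\le h_0$. Also $h(E\cap W_j)\le(u+1)h_0$.

Write $F=F(W)$ and $F_E=\sum_j\lambda^jP_{E\cap W_j}$. We claim that
$$F_E\preceq S_A(F)\preceq4aF_E.\tag{8}$$
The first inequality holds because $F_E\preceq F$ and $F_E$ vanishes on $A$. For the second, decomposing $\ell$ orthogonally along the chain gives
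$$F^{-1}(\ell)\le\sum_{j\ge0}\lambda^{-j}\operatorname{dist}(\ell,W_{j+1})^2\le4F^{-1}(\ell).$$
The same holds on $E$ for $F_E$ and the chain $E\cap W_j$. By Eq. 7, $F_E^{-1}\preceq4aF^{-1}$ as forms on $E$. The inverse of $S_A(F)$ on $E$ is the restriction of the form $F^{-1}$, which proves Eq. 8.

Thus $Z_{A,\tau}F$ lies between $\frac12$ and $4a$ times
$$F+\lambda F_E=I+\sum_{j\ge1}\lambda^j\big(P_{W_j}+P_{E\cap W_{j-1}}\big).$$
By Eq. 6, $Z_{A,\tau}F$ is $8a$-close to $F(W')$. Since zooms preserve closeness, the induction continues.

**Conclusion:** For the final chain, orthogonalize the columns of each $P_{W_j}-P_{W_{j+1}}$ and clear denominators. This gives an integer basis of the stated size in which $F(W)$ is diagonal. □

## D Proof of Theorem 1

We must cover the space by $Cn^{\gamma_0}Q^\varepsilon$ polyhedra with boundedly many facets, whose interiors miss the flats.

*Proof:* We cover $\mathbb R^D$ by cones and then restrict to the affine slice $\mathbb R^d$.

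Below, "poly" denotes a quantity bounded by $(DL)^c$ for an absolute constant $c$. Let $R$ be a fixed power of $DL$ exceeding all these quantities, none of which depends on $R$. Choose $L=O(\log(D/\varepsilon))$ with $2^L\ge2DR^3/\varepsilon$. Set
$$b=R^3B,\qquad\tau_0=R^2B.$$

**Step 1: Replace the point by an integer point.** Call a point *generic* if no nonzero integer form of size at most $b$ vanishes at it. Generic points are dense, so it suffices to cover them by finitely many closed cones.

Take a generic point and its open cell in the arrangement of these forms. The closure of the cell is a pointed cone. The sum of integer generators of $D$ independent extreme rays is an integer point $x$ of the same cell, and we can arrange $\log|x|\le\mathrm{poly}\cdot b$.

We will construct a cone that contains $x$ and is defined by integer forms of size at most $b$. It then contains the whole cell. This replacement is in the spirit of Frank and Tardos [16].

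**Step 2: Bound the initial value.** Let $\pi$ be any program from $I$, and shorten it by Lemma 1 with unit $1$. Since $2\theta\le\frac18$,
$$\operatorname{val}_{7/8}(\pi)\le km+\operatorname{val}_1(\pi')=km+\log\det N-D\log N(x)+2D\log|x|,$$
where $N$ is the final frame of $\pi'$.

Apply Lemma 3 to $N$, with $\beta\le\mathrm{poly}\cdot B\le b$. Each $\phi_j(x)$ is a nonzero integer. Therefore
$$N(x)\ge e^{-\beta}\max_jw_j,\qquad\det N\le e^{D\beta}\det(\phi)^2\prod_jw_j.$$
The weights cancel, and $V_{7/8}(I)\le\mathrm{poly}\cdot b$.

**Step 3: Make long zooms.** Apply Lemma 2 with unit $\tau_0$. As $2^L\ge R$, the resulting frame has $V_{3/4}\le\mathrm{poly}\cdot\tau_0$.

This program has total length at most $\mathrm{poly}\cdot b$. It can be subdivided into $u\le\mathrm{poly}\cdot R$ zooms of length $\tau_0$. By Lemma 3, its final frame is $e^{\mathrm{poly}\cdot\tau_0}$-close to
$$M_0=\sum_j\xi_j^2,\qquad\xi_j=\phi_j/\sigma_j.$$
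Here the $\phi_j$ are integer forms of size at most $\mathrm{poly}\cdot\tau_0$. After rounding and reordering, $\sigma_1\ge\dots\ge\sigma_D$ are powers of two.

Replacing a starting frame by a $c$-close one changes each value by at most $2D\log c$. Hence $V_{3/4}(M_0)\le\mathrm{poly}\cdot\tau_0$.

**Step 4: Make short zooms.** Apply Lemma 2 to $M_0$ with unit $1$. A program of total length at most $\mathrm{poly}\cdot\tau_0$ gives a frame $M$ with
$$V_{5/8}(M)\le v:=\frac{\varepsilon B}{2D}+4km.$$
Rescale $x$ so that $M(x)=1$.

If $S_A(M)(x)\le e^{-\tau}$, then $Z_{A,\tau}(M)(x)\le2$. This single zoom has value at least $\frac58k\tau-D\log2$, which cannot exceed $v$. Consequently every flat satisfies
$$\operatorname{dist}_M(x,A)\ge\eta:=e^{-v-D}.\tag{9}$$

**Step 5: Split the coordinates into blocks.** Put the equations of each flat in reduced echelon form with respect to $\phi$. For any positive vector $s$, use coordinates $y_j=\phi_j/s_j$. In them the flat is the subspace $A(s)$ given by
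$$y_i+\sum_{j>i,\ j\text{ not a pivot}}c_{ij}\frac{s_j}{s_i}y_j=0\qquad(i\text{ a pivot}).\tag{10}$$

Choose a power of two $K$, independent of $x$, with $\log K\le\mathrm{poly}\cdot\tau_0$. We require that $K$ exceed $D$, $Lm$, $20/\eta$, every $|c_{ij}|$, and the exponential of the total length in Step 4. In the coordinates $\xi$, all frames of Step 4 lie between $I$ and $KI$.

Put $\delta=K^{-6}$. Break $1,\dots,D$ into consecutive blocks wherever $\sigma_{j+1}\le\delta\sigma_j$. Let $\mathcal S$ consist of the positive vectors $s$ that have the same ratios as $\sigma$ within blocks and satisfy $s_{j+1}\le\delta s_j$ at each break.

Delete from Eq. 10 the terms that join different blocks, and call the resulting subspace $\hat A$. It is the same for all $s\in\mathcal S$, and it is a direct sum over the blocks. Adding the deleted terms to the pivot coordinates defines a shear $g_s$ with $g_sA(s)=\hat A$. The entries of $g_s^{\pm1}-I$ have absolute value at most $K\delta$. So for every frame $I\preceq N\preceq KI$,
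$$\|(g_s^{\pm1}-I)y\|_N\le K^{-3}\|y\|_N.\tag{11}$$

Apply Eq. 11 to the point of $A(\sigma)$ nearest to a given vector. That point has no larger $N$-norm than the vector, so
$$S_{\hat A}(N)\preceq S_{A(\sigma)}(N)+3K^{-3}N.$$
The same holds with the two subspaces exchanged.

Now repeat the program of Step 4 with each flat replaced by $\hat A$. Every zoom has $e^\tau\le K$, so it worsens the closeness of the two runs by a factor of at most $1+3K^{-2}$. There are at most $K$ zooms. The final frame $\hat M$ is therefore $2$-close to $M$, and it is block diagonal.

Round the entries of $\hat M^{1/2}$ to multiples of $1/(10D)$. Since $\hat M\succeq I$, we obtain a block diagonal rational matrix $G$ of size $O(\log K)$ with $G^TG$ $4$-close to $M$.

**Step 6: Build the cone.** In the grid of side $1/\lceil4D/\eta\rceil$, take a closed cube containing $G\xi(x)$. Let $Y$ be its preimage under $G$. Then $Y$ is a product over the blocks and has $M$-diameter at most $\eta/2$. Define
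$$\mathcal C=\{z:\ (\phi_j(z)/s_j)_{j\le D}\in Y\text{ for some }s\in\mathcal S\}.$$
It contains $x$.

The set $\mathcal C$ misses every flat. Indeed, suppose $y\in Y\cap A(s)$. Then $\|y\|_M\le2$. By Eq. 11, the point $g_\sigma^{-1}g_sy\in A(\sigma)$ is within $M$-distance $\eta/2+6K^{-3}<\eta$ of $\xi(x)$. This contradicts Eq. 9.

A vector $s\in\mathcal S$ is determined by its first entry in each block. Multiply the inequalities defining that block of $Y$ by this entry. They become linear jointly in $z$ and these entries. Ratios within a block are powers of two bounded by $\delta^{-D}$. Thus $\mathcal C$ is the projection of a convex cone given by $O(D)$ linear inequalities of size at most $\mathrm{poly}\cdot\tau_0$. The only strict inequalities require the entries of $s$ to be positive.

Making them weak gives the closure $\overline{\mathcal C}$. It is a polyhedral cone whose number of facets is bounded in terms of $D$. It is defined by integer forms of size at most $\mathrm{poly}\cdot\tau_0\le b$, so by Step 1 it contains the original generic point. By convexity its interior lies in $\mathcal C$ and misses every flat.

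**Step 7: Count the cones.** Fix rules for the choices of $\phi$, $\sigma$ and $G$. The cone is then determined by the two programs and the grid cube.

The programs have at most $2Lm$ zooms in all, with integer lengths at most $\mathrm{poly}\cdot b$. They allow at most
$$Cn^{2Lm}B^{2Lm}\le C'n^{2Lm}Q^{\varepsilon/2}$$
possibilities. Since $|G\xi(x)|\le2$, the cube has at most $C\eta^{-D}\le C'Q^{\varepsilon/2}$ possibilities. Hence $\gamma_0=2Lm$ works, and it satisfies Eq. 1.

Finally, intersect the cones with the affine slice and discard lower-dimensional intersections. An interior point of a remaining intersection is interior to its cone. □

## E Proof of Theorem 2

We must build a tree with $Cr^\gamma Q^\varepsilon$ leaves, each meeting at most $n/r$ flats. The recursion on samples follows Clarkson [2].

*Proof:* Use Theorem 1 with $\varepsilon_0=c(\varepsilon/2d)^4$. For a small absolute constant $c$, its integer exponent $\gamma_0$ satisfies Eq. 1 and
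$$\varepsilon_0(2d\gamma_0+d)\le\varepsilon.$$

Consider the sets of flats that meet the interior of a polyhedron with the bounded number of facets allowed in Theorem 1. This set system is semialgebraic of bounded complexity, so its VC dimension is bounded in terms of $d$. The epsilon-net theorem [17] gives the following for every integer $\rho\ge\rho_0(d)$. Each family $\mathcal F$ has a subfamily of at most $\rho$ flats such that any such interior missing the subfamily meets at most $|\mathcal F|/\sqrt\rho$ flats. Take
$$\rho=\max\{\rho_0,\lceil r^{1/(d\gamma_0)}\rceil\},\qquad J=2d\gamma_0.$$

First build an auxiliary multiway tree of depth $J$, with all flats at the root. At each node, apply Theorem 1 to such a subfamily of its flats. Create one child per polyhedron, and give it the flats of the parent that meet the interior of that polyhedron. Each node has at most
$$\Gamma=Cr^{1/d}Q^{\varepsilon_0}$$
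children. Each leaf retains at most $n\rho^{-J/2}\le n/r$ flats.

Now simulate this tree by hyperplane splits. At an auxiliary node, cut the current region by every facet hyperplane of its children's polyhedra that crosses the region. Each resulting open region lies in the interior of one of those polyhedra. Continue with that child. Every flat meeting the region is retained by the child.

Along a fixed auxiliary root-to-leaf path, at most $CJ\Gamma$ hyperplanes are used. The oblique leaves following that path are distinct cells of their arrangement, so there are at most $C\Gamma^d$ of them. The total number of leaves is at most
$$C\Gamma^{J+d}\le C'r^{2\gamma_0+1}Q^\varepsilon.$$
For the last assertion, take $r=2n$ and $\varepsilon=1/(2d)$. □

## F Proof of Theorem 3

We must construct $tq$ flats that force $q^t$ leaves, up to logarithmic factors. We first record a fact about semialgebraic sets.

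**Lemma 4.** *Let $O\subseteq\mathbb R^f$ be defined by $l$ strict polynomial inequalities, where $f$ and the degrees are at most $d$. For a coordinate $i$, let $E_i(O)$ be the set of values $y_i$ at points $y\in\overline O$ that are not in the closure of $O\cap\{z:z_i=y_i\}$. Then $|E_i(O)|\le(l+2)^{C_d}$.*

*Proof:* By Hardt's triviality theorem [18, Chapter 5], finitely many points divide the $i$th axis into intervals over which the pair $(\mathbb R^f,O)$ is homeomorphic to a product, compatibly with the projection. Over these intervals, taking closures commutes with taking fibers. So $E_i(O)$ is finite.

It is defined by a first-order formula with boundedly many variables and $O(l+d)$ polynomials of bounded degree. Quantifier elimination [18, Chapter 14] describes it by signs of nonzero univariate polynomials whose degrees sum to at most $(l+2)^{C_d}$. Being finite, it consists of roots of these polynomials. □

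*Proof of Theorem 3:* Take $\lfloor d/(2^s-1)\rfloor$ groups of $s$ variables, named $y_1,\dots,y_t$ altogether. For each nonempty subset $I$ of a group, assign a coordinate $z_I$ of $\mathbb R^d$ the monomial $\prod_{i\in I}y_i$. Assign each remaining coordinate its own additional variable. This defines a map $p:\mathbb R^f\to\mathbb R^d$.

The pullback of a nonconstant affine function is a nonconstant multilinear polynomial. It is harmonic, so if it is nonnegative on an open set, it is positive there.

For $i\le t$ and $a\in\{1,\dots,q\}$, consider the equations
$$z_{I\cup\{i\}}=a\,z_I,\qquad z_\varnothing=1,$$
where $I$ ranges over the subsets of the group of $i$ that omit $i$. These are $2^{s-1}$ independent equations. Any $k$ of them define a $q$-flat $A_{i,a}$ containing $p(\{y_i=a\})$.

Suppose a tree with $N$ leaves avoids these flats. At each internal node, mark the edge to one child having at most half of the node's leaves as *light*, as in [19]. Every path has at most $\log_2N$ light edges. For a node $v$, put $O_v=p^{-1}(\Delta_v)$. Let $\tilde O_v$ be the set obtained by imposing only the inequalities on the light edges above $v$.

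Fix $y^*\in\{1,\dots,q\}^t\times\{0\}^{f-t}$. We walk down the tree while maintaining two properties: $y^*\in\overline{O_v}$, and $O_v=\tilde O_v$ near $y^*$. Let $g$ be the pullback of the split at $v$.

- If both $O_v\cap\{g>0\}$ and $O_v\cap\{g<0\}$ accumulate at $y^*$, take the light edge.
- Otherwise $g$ has one weak sign on $O_v$ near $y^*$, and hence one strict sign. Take the corresponding edge, which leaves $O_v$ unchanged near $y^*$.

Both properties are preserved. At the leaf $v$ that we reach, $O_v$ misses every hyperplane $y_i=y_i^*$ with $i\le t$. Therefore $y_i^*\in E_i(\tilde O_v)$ for all $i\le t$. By Lemma 4, each leaf is reached from at most $(2+\log_2N)^{C_dt}$ grid points. Thus
$$q^t\le N(2+\log_2N)^{C_dt},$$
which gives the claimed bound.

For $k\le d/4$, take $s=1+\lceil\log_2k\rceil$. Then $2^s-1<4k$, and
$$t\ge s\Big\lfloor\frac d{4k}\Big\rfloor\ge\frac d{8k}\log_2(2k).\qquad\square$$

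## G Scope of the bounds

The trees avoid the flats exactly. No general position, margin or input distribution is assumed. The bounds concern fixed dimension and growing $n$, and the constants are large. We make no claim about efficient training.

Two questions remain open. For $k\le d/4$ and $Q=n^d$, the upper and lower exponents differ by a factor $O(\log^4(2d)/\log(2k))$. We also have not removed the factor $Q^\varepsilon$, so the upper bounds do not cover flats with arbitrary real coefficients.
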